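# Sampling without Uniformly Lipschitz Scores: Sharp Thresholds and Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) sample from a target $p_*\propto e^{-f_*}$ with second moment $M$ in quasi-polynomial time, provided that all scores along the Ornstein–Uhlenbeck process are $L$-Lipschitz. He et al. (2025) lowered the cost to $((Ld+M)/\epsilon^2)^{O(L)}$. Both need the Lipschitz bound at every point. We determine how much of this requirement can be dropped. Up to polynomial factors whose degree does not depend on $L$, we prove three results.

First, $(1+M/\epsilon)^L$ gradient queries suffice even if the bound fails with probability $(1+M/\epsilon)^{-L/2}$ along a Gaussian cooling path. The exponent $L/2$ is optimal: with any smaller one, no polynomial algorithm exists. Second, no Lipschitz bound at positive times is needed if the stretch of the probability flow has $q$-th moment at most $\Gamma$ along that path. For $1<q\le2$ the cost is $\Gamma^{1/(q-1)}$, this power is optimal, and the problem becomes superpolynomially hard at $q=1$. Third, under the original assumptions, mixtures of $N$ log-concave distributions cost $N(1+M/\epsilon)^{L/2}$, and the constant $1/2$ is optimal already for $N=2$.

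## 1 Introduction

We consider the task of drawing a sample from $p_*\propto\exp(-f_*)$ on $\mathbb R^d$ by querying $\nabla f_*$. Langevin algorithms and the proximal sampler do this efficiently under a log-Sobolev or Poincaré inequality (Vempala and Wibisono, 2019; Chen et al., 2022). With only smoothness and a second moment, exponentially many queries in $d$ are necessary (He and Zhang, 2025).

Huang et al. (2024) studied a condition on the Ornstein–Uhlenbeck (OU) process

$$\mathrm d\mathbf x_t=-\mathbf x_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad \mathbf x_0\sim p_*,\quad \mathbf x_t\sim p_t .$$

If every score $\nabla\log p_t$ is $L$-Lipschitz, their algorithm RS-DMC has quasi-polynomial gradient complexity. He et al. (2025) made the complexity polynomial for fixed $L$.

In these bounds, $L$ is a supremum over all of $\mathbb R^d$ and appears in the exponent. A region of negligible mass can therefore destroy the guarantee. When the scores are supplied by an oracle, high-probability Lipschitz conditions suffice (Chen et al., 2026). With access to $\nabla f_*$ alone, however, a rarely visited region may be the only passage to half of the mass. This raises the question:

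> *How often may the Lipschitz bound fail before sampling becomes hard, and what is the exact cost of large curvature?*

Our answer uses the *stretch* of the probability flow, the exponential of the curvature accumulated along one trajectory. The contributions are as follows.

- **A sharp threshold for failure of the Lipschitz bound.** Polynomial complexity survives a failure probability of $M^{-L/2-O(1)}$. It does not survive $M^{-c}$ for any $c<L/2$.
- **The optimal complexity in terms of average stretch.** A $q$-th moment bound $\Gamma$ gives complexity $\Gamma^{1/(q-1)}$ up to polynomial factors. The power is optimal for every $q\in(1,2]$, and a first moment is insufficient.
- **The sharp constant for mixtures.** Under the assumptions of Huang et al. (2024), mixtures of boundedly many log-concave distributions have complexity $M^{L/2+O(1)}$, with a matching lower bound.

The powers of $M$ here refer to fixed $L$, constant accuracy and $d\le M$. The lower bounds hold for all randomized algorithms with value and gradient queries.

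## 2 Preliminaries

**Notations.** We take $L,M\ge1$ and $0<\epsilon\le1/2$, and set

$$n=dLM/\epsilon\ge2,\qquad s_*=\epsilon/M .$$

The letter $C$ denotes absolute constants that may change between occurrences. Norms are Euclidean or operator norms, and $Z$ is an independent standard Gaussian vector.

**Tilted and cooled distributions.** For $s>0$ and $\theta\in\mathbb R^d$, let

$$\pi_{s,\theta}(x)\propto p_*(x)\exp\big(\langle\theta,x\rangle-s\|x\|^2/2\big),$$

with mean $\bar x_s(\theta)$ and covariance $\Sigma_s(\theta)$. We call $\pi_s=\pi_{s,0}$ a *cooled target* and put $\pi_0=p_*$. For $s=1/(e^{2t}-1)$, the law of $\mathbf x_0$ given $\mathbf x_t=x$ is $\pi_{s,\theta}$ with $\theta=\sqrt{s(1+s)}\,x$. Tweedie's formula gives

$$\nabla^2\log p_t(x)=(1+s)\big(s\Sigma_s(\theta)-I\big).\tag{1}$$

Hence $\nabla^2\log p_t(x)\preceq LI$ is equivalent to

$$\|\Sigma_s(\theta)\|\le\beta(s):=\frac1s+\frac{L}{s(1+s)} .$$

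**The probability flow and its stretch.** For $s>0$, consider

$$\frac{\mathrm dz_\tau}{\mathrm d\tau}=\bar x_{s+\tau^2}(\tau z_\tau),\qquad z_0\sim\mathcal N(0,I).\tag{2}$$

Then $z_\tau$ has the law of $\tau X+Z$ with $X\sim\pi_s$ (Lemma D.2). Up to rescaling, this is the deterministic reversal of the OU process started from $\pi_s$, which is the flow of Kim and Milman (2012). Its *stretch* is the random variable

$$S_s=\exp\Big(\int_0^{\sqrt{2L}}\tau\,\|\Sigma_{s+\tau^2}(\tau z_\tau)\|\,\mathrm d\tau\Big).\tag{3}$$

**Assumptions.** We always assume [A0] and [A2] from the following list.

- **[A0]** $\nabla f_*$ is $L$-Lipschitz.
- **[A1]** $\nabla\log p_t$ is $L$-Lipschitz for $0\le t\le\frac12\log(1+M/\epsilon)$.
- **[A2]** $\mathbb E_{p_*}\|X\|^2\le M$.

Huang et al. (2024) assume [A2] and require [A1] on a longer time interval. We replace [A1] by a one-sided, high-probability condition.

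- **[A1$_\delta$]** For each $s\ge s_*$ and each $u\in[0,2L]$, with $X\sim\pi_s$,
$$\mathbb P\big(\|\Sigma_{s+u}(uX+\sqrt u\,Z)\|>\beta(s+u)\big)\le\delta.\tag{4}$$

By (1), [A1] implies [A0] and [A1$_0$]. At $s=0$, inequality (4) would say that $\nabla^2\log p_t\preceq LI$ outside a set of $p_t$-probability $\delta$. Theorem 4.3(iii) shows that this alone is insufficient, which is why the condition involves the cooled targets.

Finally, $p_*$ is an *$N$-mixture* if $\nu\le e^{-f_*}\le2\nu$ for some sum $\nu$ of $N$ integrable log-concave functions. The algorithm is not given $\nu$.

## 3 Proposed Methods

### 3.1 Difficulties of a non-uniform bound

Under [A1$_\delta$], there may be deep traps of very small mass. A chain started at a fixed point may remain in one, so the sampler has to maintain a warm start.

The exceptional region must also be controlled. Conservation of variance under stochastic localization (Chen and Eldan, 2022) loses the factor

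$$\exp\Big(\int_0^{2L}\beta(s+u)\,\mathrm du\Big)\le K^2,\qquad K:=(1+2L/s_*)^{1/2}(1+M/\epsilon)^{L/2}.\tag{5}$$

Stopping the localization when the covariance becomes large leaves an error of order $\delta K^2$. That argument does not reach the true threshold, which is $\delta\approx1/K$.

### 3.2 Intuition of the square root

A trajectory of (2) that respects the covariance bound stretches distances by at most $K$. Transporting the usual Poincaré inequality squares this factor, while transporting its $L^1$ version does not.

We therefore work in $L^1$ and cut away the trajectories with $S_s\gg K$. The cut is inexpensive because $1/S_s$ has only a polynomial local Lipschitz constant as a function of $z_0$. Removing a set of measure $\delta$ then creates a boundary term of order $\delta K$.

### 3.3 The cooled proximal sampler

The algorithm is built from known components. It runs the proximal sampler (Lee et al., 2021) along a Gaussian cooling schedule (Cousins and Vempala, 2018). Its inner step is rejection sampling by Poisson thinning (Beskos et al., 2006), used with gradient queries as in Chen et al. (2026).

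Given a parameter $R\ge1$, set

$$h=\frac1{L(d+1)},\quad J=\Big\lceil\frac Mh\Big\rceil,\quad \zeta=\frac{\epsilon}{8J},\quad m=\Big\lceil\frac R{h\zeta^2}\Big\rceil+1,\quad s_j=s_*+\frac{J-j}M.\tag{6}$$

**Algorithm 1: $\mathsf{Tilt}(r,\theta)$, for $r\ge1/h$.** Write $U(x)=f_*(x)+r\|x\|^2/2-\langle\theta,x\rangle$.

1. From $\hat x=0$, repeat $\hat x\gets(\theta-\nabla f_*(\hat x))/r$ until $\|\nabla U(\hat x)\|^2\le(r-L)d$.
2. Draw $v\sim\mathcal N\big(-\nabla U(\hat x)/(r-L),\,I/(r-L)\big)$.
3. Draw a unit-rate Poisson process on $[0,1]\times[0,2L\|v\|^2]$. Return $\hat x+v$ if none of its points lies below the graph of
$$\varphi(t)=\langle\nabla f_*(\hat x+tv)-\nabla f_*(\hat x),v\rangle+Lt\|v\|^2 .$$
Otherwise go to step 2.

**Algorithm 2: Cooled Proximal Sampler (CPS).**

1. In stage $0$, set $x\gets\mathsf{Tilt}(s_0,0)$.
2. In stage $j=1,\dots,J$, repeat $m$ times: draw $y\sim\mathcal N(x,hI)$ and set $x\gets\mathsf{Tilt}(s_j+1/h,\,y/h)$.
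3. Return $x$.

A stage that would exceed $Cm\log(n)/\zeta$ queries is ended with $x=0$. The algorithm never computes the flow (2).

## 4 Analysis of CPS

### 4.1 Theoretical Results

**Theorem 4.1 (Gradient complexity of CPS).** *Assume [A0] and [A2]. In each case below, CPS with a suitable $R$, depending only on the stated parameters, outputs a sample within $\epsilon$ of $p_*$ in total variation. The query bound holds on every run.*

| | Additional hypothesis | Gradient queries |
|---|---|---|
| (a) | [A1$_\delta$] with $\delta\le n^{-C}(1+M/\epsilon)^{-L/2}$ | $n^C(1+M/\epsilon)^L$ |
| (b) | $\mathbb E S_s^q\le\Gamma$ for all $s\ge s_*$, where $1<q\le2$ | $(n^C\Gamma)^{1/(q-1)}$ |
| (c) | [A1$_0$], and $p_*$ is an $N$-mixture | $n^CN(1+M/\epsilon)^{L/2}$ |

**Corollary 4.2 (KL divergence).** *Replace the output, with probability $\epsilon$, by a draw from $\mathcal N(0,I/s_*)$. The resulting law $\tilde p$ satisfies $\mathrm{KL}(p_*\|\tilde p)\le C\epsilon d\log n$.*

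**Theorem 4.3 (Lower bounds).** *Fix $L\ge1$, $0<\ell<L$ and $\epsilon=1/4$, and let $M\to\infty$. There are three families of targets satisfying [A0] and [A2], with $d=O(\log^7M)$, as follows. Each lower bound concerns the worst-case expected number of value and gradient queries of any algorithm with total variation error at most $1/4$ on the family.*

*(i) The targets are $2$-mixtures, $\nabla\log p_t$ is $L$-Lipschitz for all $t\ge0$, and*
$$\sup_{s\ge s_*}\mathbb E S_s^q\le M^{(q-1)\ell/2+q/2+o(1)}\qquad(1\le q\le2).$$
*At least $M^{\ell/2-o(1)}$ queries are needed.*

*(ii) The targets satisfy [A1$_\delta$] with $\delta=M^{-\ell/2+o(1)}$, and $\sup_{s\ge s_*}\mathbb E S_s\le M^{1/2+o(1)}$. At least $\exp(\Omega(\log^2M))$ queries are needed.*

*(iii) The targets satisfy (4) for all $0\le s\le s_*$ and $u>0$, with $\delta=\exp(-\Omega(\log^2M))$. At least $\exp(\Omega(\log^2M))$ queries are needed.*

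**Optimality.** Since $\ell<L$ is arbitrary, (ii) shows that the exponent $L/2$ in the hypothesis of (a) is optimal up to an additive absolute constant. Part (i) shows the same for the cost in (c).

For (b), suppose an algorithm had cost $F(L)\,n^A\,\Gamma^{c/(q-1)}$ with $0\le c<1$, a constant $A$ and any function $F$. On family (i) this is at most $M^{A+c\ell/2+cq/(2q-2)+o(1)}$, a contradiction for large $\ell$. By (ii), no bound polynomial in $n$ and $\Gamma$ holds at $q=1$.

We do not prove that the *cost* in (a) is optimal. For general targets under [A1], the exponent of $M$ is located between $L/2$ and $L+O(1)$.

**Comparison with RS-DMC and restricted Gaussian dynamics.** Huang et al. (2024) obtain KL error $\tilde O(\epsilon)$ with $\exp[O(L^3\log^3((Ld+M)/\epsilon))]$ queries, with a further dependence on particle norms in the exponent. Under their assumptions, Corollary 4.2 at accuracy $\epsilon/d$ gives that error with $n^C(1+dM/\epsilon)^L$ queries. He et al. (2025) use $((Ld+M)/\epsilon^2)^{O(L)}$ value and gradient queries for total variation error $\epsilon$. Their theorem needs the bound everywhere and does not identify an optimal constant in the exponent.

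The gain from averaging can be exponential. On $\mathbb R$, take $p_*\propto e^{-x^2/2}+e^{-a^2}e^{-(x-a)^2/2}$, with $L=1+a^2/4$ and $M=2$. If $\alpha$ is the posterior weight of the second component, then

$$\Sigma_r=\frac1{1+r}+\frac{\alpha(1-\alpha)a^2}{(1+r)^2}.$$

The worst-case covariance integrates to $\Omega(a^2)$, so bounds based on it are $e^{\Omega(a^2)}$. But $\mathbb E\alpha\le e^{-a^2}$ under every cooled target, so $\mathbb E S_s^2\le(1+2L)(1+a^2e^{-3a^2/4})$. Part (b) gives $\mathrm{poly}(a/\epsilon)$.

**Comparison with stopped localization.** Huang, Mohanty, Rajaraman and Wu (2024) derive weak Poincaré inequalities from high-probability covariance bounds and combine them with annealing. We follow that strategy. The remainder in such criteria has order $\delta K^2$ in our notation; see also Du et al. (2026, Lemma 2.4). Hou et al. (2026) use a related pathwise argument on Wiener space for the Sherrington–Kirkpatrick model. Our remainder is $\delta K$ up to polynomial factors, and Theorem 4.3(ii) shows that the resulting threshold cannot be improved.

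### 4.2 Proof Sketch

The output error splits as

$$\mathrm{TV}(\text{output},p_*)\le\underbrace{\mathrm{TV}(\pi_{s_*},p_*)}_{\text{Term 1}}+\underbrace{\textstyle\sum_j\text{probability of exceeding the budget}}_{\text{Term 2}}+\underbrace{\textstyle\sum_j\text{mixing error}}_{\text{Term 3}} .$$

**Bounding Terms 1 and 2.** The second moment bounds Term 1 by $\epsilon/2$. Algorithm 1 is exact and has logarithmic expected cost, which controls Term 2.

**Bounding Term 3.** Each cooled target is a warm start for the next. It is therefore enough to prove a weak inequality for $\pi_s*\mathcal N(0,hI)$, which is the image of a Gaussian under a map with Jacobian norm at most $S_s$. Part (a) uses the cutoff of Section 3.2, and part (b) splits according to the size of $S_s$. For (c), we adapt the improved Cheeger argument of Kwok et al. (2013) to obtain a Poincaré constant linear in $K$.

**The lower bounds.** We hide half of the mass inside a random cone. Related hidden-mass constructions appear in Ge et al. (2018), He and Zhang (2025), and Zhou and Suzuki (2026). The additional ingredient is a ladder of coordinates whose variances form a geometric sequence, with the separation of two modes spread evenly over the ladder. At tilt $r$, their posterior means have squared distance at most about $4\ell/r$, as [A1] permits. Their total squared Mahalanobis distance is nevertheless $V\approx4\ell\log M$, and finding the hidden mode takes about $e^{V/8}\approx M^{\ell/2}$ queries.

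## 5 Conclusion

The uniform Lipschitz assumption behind RS-DMC can be replaced by a high-probability bound, or by a moment of the stretch, along the cooling path. We found the critical failure exponent $L/2$, the critical moment $q=1$, and the optimal power $1/(q-1)$. Under the uniform assumption, log-concave mixtures have complexity exponent $L/2+O(1)$. Whether general targets have a larger leading constant remains open.

## References

- Beskos, A., Papaspiliopoulos, O., and Roberts, G. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*
- Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
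- Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *FOCS*.
- Cousins, B. and Vempala, S. (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.*
- Du, H., Huang, B., Mohanty, S., and Rajaraman, A. (2026). Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.
- Ge, R., Lee, H., and Risteski, A. (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
- He, Y., Lei, Z., Shao, J., and Zhang, C. (2025). Improved sampling algorithms and functional inequalities for non-log-concave distributions. arXiv:2507.11236.
- He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. *COLT*.
- Hou, Z., Liu, J., and Yu, Y. (2026). Simulated annealing and weak Poincaré inequalities with inverse-polynomial accuracy for the Sherrington–Kirkpatrick model. arXiv:2610.09882.
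- Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. (2024). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.
- Huang, X., Zou, D., Dong, H., Ma, Y., and Zhang, T. (2024). Faster sampling without isoperimetry via diffusion-based Monte Carlo. *COLT*. Cited as Huang et al. (2024).
- Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*
- Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. (2013). Improved Cheeger's inequality. *STOC*.
- Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Mikulincer, D. and Shenfeld, Y. (2023). On the Lipschitz properties of transportation along heat flows. *Geometric Aspects of Functional Analysis*.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.
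- Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## A Notations

Throughout, [A0] and [A2] hold, and the parameters are those of (5) and (6). The quantities $1/s_*$, $1/h$, $J$ and $1/\zeta$ are at most $n^C$, and $K\le n^C(1+M/\epsilon)^{L/2}$. Write $\rho_s=\pi_s*\mathcal N(0,hI)$.

**Definition A.1.** The target has *property $W(R)$* if, for every $s\ge s_*$ and every smooth $k:\mathbb R^d\to[0,1]$ with $\|\nabla k\|^2\le1/h$,

$$\mathbb E_{\rho_s}|k-\mathbb E_{\rho_s}k|\le2\sqrt{R\,\mathcal D(k)}+\zeta,\qquad \mathcal D(k):=\mathbb E_{\rho_s}\|\nabla k\|^2 .$$

Standard facts (F1)–(F4) are stated in Appendix F.

## B Proof of Theorem 4.1

**Theorem B.1.** *If $W(R)$ holds with $R\ge1$, then CPS makes at most $n^CR$ queries. Its output is within $\epsilon/2$ of $\pi_{s_*}$ in total variation, and $\mathrm{TV}(\pi_{s_*},p_*)\le\epsilon/2$.*

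*Proof.* The query bound follows from the budgets of the $J+1$ stages.

Reweighting by a decreasing function of $\|x\|$ cannot increase the second moment, so $\mathbb E_{\pi_s}\|X\|^2\le M$. By Jensen's inequality,

$$\frac{\pi_{s_{j-1}}}{\pi_{s_j}}\le\frac1{\mathbb E_{\pi_{s_j}}e^{-\|X\|^2/(2M)}}\le\sqrt e<2 .$$

*Term 1.* Since $\pi_{s_*}\ge p_*e^{-s_*\|x\|^2/2}$, we have $\mathrm{TV}(\pi_{s_*},p_*)\le s_*M/2=\epsilon/2$.

*Term 2.* Start stage $j\ge1$ exactly from $\pi_{s_{j-1}}$ and ignore its budget. The chain preserves $\pi_{s_j}$, so every iterate has density at most $2\pi_{s_j}$. Thus $\mathbb E\|y/h\|\le n^C$ at each step. By Lemma C.1 and Jensen's inequality, the expected cost of the stage is at most $Cm\log n$. The same bound holds for stage $0$. By Markov's inequality, imposing the budget changes the result of a stage with probability at most $\zeta$.

*Term 3.* By Lemma C.2, the unbudgeted stage ends within $2\zeta$ of $\pi_{s_j}$.

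Each budgeted stage is a Markov kernel and contracts total variation. The errors therefore sum to at most $(3J+1)\zeta\le\epsilon/2$. ∎

Theorem 4.1(a), (b) and (c) follow by combining Theorem B.1 with Lemmas D.4, D.5 and D.6, respectively.

*Proof of Corollary 4.2.* Integrating the quadratic upper bound for $f_*$ around any $x$ gives $\int e^{-f_*}\ge e^{-f_*(x)}(2\pi/L)^{d/2}$. Hence $p_*\le(L/2\pi)^{d/2}$. Also $\mathbb E_{p_*}e^{-s_*\|X\|^2/2}\ge1/2$, so

$$w:=\pi_{s_*}/\tilde p\le w_{\max}:=2(L/s_*)^{d/2}/\epsilon .$$

For $0<w\le w_{\max}$ we have $\log w\le(1+\log w_{\max})(1-1/w)_+$. Moreover,

$$\mathbb E_{p_*}(1-1/w)_+\le\mathrm{TV}(p_*,\pi_{s_*})+\mathrm{TV}(\pi_{s_*},\tilde p)\le2\epsilon .$$

Since $\mathrm{KL}(p_*\|\pi_{s_*})\le s_*M/2$, we obtain

$$\mathrm{KL}(p_*\|\tilde p)=\mathrm{KL}(p_*\|\pi_{s_*})+\mathbb E_{p_*}\log w\le\epsilon/2+2\epsilon(1+\log w_{\max})\le C\epsilon d\log n .\qquad∎$$

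## C Lemmas for the Sampler

**Lemma C.1.** *Algorithm 1 returns an exact sample from $\pi_{r,\theta}$. Its expected number of gradient queries is at most $C\log(2+\|\theta\|+L\sqrt M)$.*

*Proof.* Since $\mathbb E_{p_*}\nabla f_*=0$, we have $\|\nabla f_*(0)\|\le L\sqrt M$. An update $\hat x\mapsto\hat x^+$ in step 1 satisfies

$$\nabla U(\hat x)=r(\hat x-\hat x^+),\qquad \nabla U(\hat x^+)=\nabla f_*(\hat x^+)-\nabla f_*(\hat x).$$

It therefore multiplies $\|\nabla U\|$ by at most $L/r\le1/2$. As $(r-L)d\ge1$, step 1 has the claimed cost.

By [A0], $0\le\varphi\le2L\|v\|^2$ on $[0,1]$. Also

$$U(\hat x+v)=U(\hat x)+\langle\nabla U(\hat x),v\rangle+\frac{r-L}2\|v\|^2+\int_0^1\varphi .$$

Step 3 accepts with probability $\exp(-\int_0^1\varphi)$, so the output is exact. Finally, $\mathbb E[2L\|v\|^2]\le4Ld/(r-L)\le4$. A trial thus uses at most four queries in expectation and succeeds with probability at least $e^{-4}$. ∎

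**Lemma C.2.** *Assume $W(R)$ and let $s\ge s_*$. From any law $\mu\le2\pi_s$, after $m$ steps the proximal chain for $\pi_s$ is within $2\zeta$ of $\pi_s$ in total variation.*

*Proof.* Let $X\sim\pi_s$ and $Y=X+\sqrt hZ\sim\rho_s$. Given $Y=y$, the law of $X$ is $\pi_{s+1/h,y/h}$. By (F1), its covariance is at most $2hI$. Put $(Gg)(y)=\mathbb E[g(X)\mid Y=y]$. The transition operator is $P=G^*G$, a positive semidefinite contraction on $L^2(\pi_s)$.

For a Borel set $E$, let $g=P^{m-1}1_E$ and $k=Gg$. The spectral theorem gives

$$\mathbb E\,\mathrm{Var}(g(X)\mid Y)=\langle g,(I-P)g\rangle\le\frac14\sup_{0\le a\le1}a^{2(m-1)}(1-a)\le\frac1{8(m-1)} .$$

The function $k$ is smooth, with $\nabla k(y)=\mathrm{Cov}(g(X),X\mid Y=y)/h$. Hence

$$\|\nabla k(y)\|^2\le(2/h)\,\mathrm{Var}(g(X)\mid Y=y)\le1/h,\qquad \mathcal D(k)\le\frac1{4h(m-1)}\le\frac{\zeta^2}{4R}.$$

Since $G^*$ contracts $L^1$, property $W(R)$ yields $\|P^m1_E-\pi_s(E)\|_{L^1(\pi_s)}\le2\zeta$. Integrating $P^m1_E-\pi_s(E)$ against $(\mu/\pi_s-1)\pi_s$, where $|\mu/\pi_s-1|\le1$, proves the claim. ∎

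## D Lemmas for the Weak Inequality

**Lemma D.1.** *Let $X\sim\pi_{s,\theta}$ and $a=2\|\theta\|/s+2\sqrt M$. Then $\mathbb E\|X\|^2\le a^2$ and $\mathbb E\|X\|^3\le C(a+s^{-1/2})^3$.*

*Proof.* By Jensen's inequality, the normalizer of $\pi_{s,\theta}$ relative to $p_*$ is at least $\exp(-\|\theta\|\sqrt M-sM/2)$. Also $\langle\theta,x\rangle-s\|x\|^2/4\le\|\theta\|^2/s$. Therefore $\mathbb E e^{s\|X\|^2/4}\le e^{sa^2/4}$. Jensen's inequality gives the first claim. The second follows by integrating $\mathbb P(\|X\|^2>a^2+4t/s)\le e^{-t}$. ∎

For the rest of this appendix, fix $s\ge s_*$ and regard $S=S_s$ as a function of $z=z_0$. The next lemma is the standard heat-flow estimate (Kim and Milman, 2012; Mikulincer and Shenfeld, 2023), kept in pointwise form.

**Lemma D.2.** *The flow (2) exists for all $\tau\ge0$, and $z_\tau\sim\tau X+Z$ with $X\sim\pi_s$. The smooth map $\Phi(z)=\sqrt h\,z_{1/\sqrt h}$ sends $\mathcal N(0,I)$ to $\rho_s$ and satisfies $\|\nabla\Phi\|\le S$.*

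*Proof.* The velocity $v_\tau(z)=\bar x_{s+\tau^2}(\tau z)$ is smooth. By Lemma D.1, its norm is at most $2\tau\|z\|/(s+\tau^2)+2\sqrt M$. The flow is thus a global diffeomorphism, and Grönwall's inequality gives

$$\|z_\tau\|\le(1+\tau^2/s)\big(\|z_0\|+2\tau\sqrt M\big).\tag{7}$$

Let $\phi$ be the standard Gaussian density. The density $\varrho_\tau(z)=\mathbb E\phi(z-\tau X)$ satisfies $\partial_\tau\varrho_\tau=-\mathrm{div}(\varrho_\tau v_\tau)$, because $v_\tau(z)=\mathbb E[X\mid\tau X+Z=z]$. Hence $\varrho_\tau(z_\tau)\det\nabla z_\tau$ is constant in $\tau$, which identifies the law of $z_\tau$.

The Jacobian satisfies $\partial_\tau\nabla z_\tau=\tau\Sigma_{s+\tau^2}(\tau z_\tau)\nabla z_\tau$. So $\|\nabla z_\tau\|\le S$ for $\tau^2\le2L$. For $\tau^2\ge2L$, (F1) gives $\|\Sigma_{s+\tau^2}\|\le1/(\tau^2-L)$. Therefore $\|\nabla\Phi\|\le\sqrt h\,S\sqrt{(1/h-L)/L}\le S$. ∎

**Lemma D.3 (Regularity of the stretch).** *For $\tau^2\le2L$, we have $\|\Sigma_{s+\tau^2}(\tau z_\tau)\|\le n^C(1+\|z\|)^3$. The function $S$ is locally Lipschitz, and almost everywhere*

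$$\|\nabla S\|\le n^C(1+\|z\|)^3S^2 .$$

*Proof.* By (7) and Lemma D.1, the second and third absolute moments of $\pi_{s+\tau^2,\tau z_\tau}$ are at most $n^C(1+\|z\|)^3$. This proves the first claim.

The derivative of $\Sigma_r(\theta)$ in a unit direction of $\theta$ is a third central moment, of norm at most $8\mathbb E_{\pi_{r,\theta}}\|X\|^3$. The operator norm is $1$-Lipschitz, and $\|\nabla z_\tau\|\le S$. Applying the chain rule for local Lipschitz constants in (3) gives

$$\|\nabla\log S\|\le\int_0^{\sqrt{2L}}\tau^2\,n^C(1+\|z\|)^3S\,\mathrm d\tau\le n^C(1+\|z\|)^3S .\qquad∎$$

**Lemma D.4.** *There is an absolute constant $C_0$ such that [A1$_\delta$] with $\delta=n^{-C_0}(1+M/\epsilon)^{-L/2}$ implies $W(e^2K^2)$.*

*Proof.* Take $C_0\ge1$; the constants $C$ below do not depend on it. Put $\lambda=eK$ and $\Lambda=(d+\log(1/\delta))^{3/2}$.

*Large stretch is rare.* Let $E_\tau$ be the event $\|\Sigma_{s+\tau^2}(\tau z_\tau)\|>\beta(s+\tau^2)$. Since $\tau z_\tau\sim\tau^2X+\tau Z$, we have $\mathbb P(E_\tau)\le\delta$. By (5),

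$$\log S\le\log K+\int_0^{\sqrt{2L}}\tau\|\Sigma_{s+\tau^2}(\tau z_\tau)\|1_{E_\tau}\,\mathrm d\tau .$$

By Lemma D.3 and (F4), the integral has expectation at most $n^C\Lambda\delta$. Markov's inequality gives

$$\mathbb P(S>\lambda)\le n^C\Lambda\delta.\tag{8}$$

*Cutting it away.* Let $\chi=\min\{1,(2-S/\lambda)_+\}$. Then $\chi S\le\lambda$. By Lemma D.3, almost everywhere

$$\|\nabla\chi\|\le4\lambda n^C(1+\|z\|)^3\,1_{\{S>\lambda\}} .$$

Thus (8) and (F4) give $\mathbb E\|\nabla\chi\|\le n^C\lambda\Lambda^2\delta$.

Let $g=k\circ\Phi$, with $k$ as in Definition A.1. Then $|g-g\chi|\le1_{\{S>\lambda\}}$ and $\|\nabla(g\chi)\|\le\lambda\|\nabla k\|\circ\Phi+\|\nabla\chi\|$. Applying (F2) to $g\chi$ gives

$$\mathbb E|g-\mathbb Eg|\le2\,\mathbb E\|\nabla(g\chi)\|+2\,\mathbb P(S>\lambda)\le2\lambda\sqrt{\mathcal D(k)}+n^C\lambda\Lambda^2\delta .$$

We have $\lambda\delta\le n^{C-C_0}$ and $\Lambda^2\le C_0^3n^C$. Since $n\ge2$, the last term is at most $\zeta$ for a sufficiently large absolute $C_0$. ∎

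**Lemma D.5.** *If $\mathbb E S_s^q\le\Gamma$ for all $s\ge s_*$, with $1<q\le2$, then $W(R)$ holds for $R=\big(2\Gamma/(\zeta\sqrt h)\big)^{1/(q-1)}$.*

*Proof.* Apply (F2) to $k\circ\Phi$ and split according to whether $S\le R$:

$$\begin{aligned}\mathbb E_{\rho_s}|k-\mathbb E_{\rho_s}k|&\le2\sqrt{\mathbb E[S^2;S\le R]\,\mathcal D(k)}+2h^{-1/2}\,\mathbb E[S;S>R]\\&\le2\sqrt{R^{2-q}\,\Gamma\,\mathcal D(k)}+2h^{-1/2}\,\Gamma R^{1-q}.\end{aligned}$$

The second term equals $\zeta$. In the first, $R^{2-q}\Gamma\le R$. ∎

**Lemma D.6.** *If [A1$_0$] holds and $p_*$ is an $N$-mixture, then $W(n^CNK)$ holds.*

*Proof.* By [A1$_0$], Fubini's theorem and (5), $S\le K$ almost surely.

Cooling makes each component $s$-strongly log-concave. By (F1), there are weights $w_i\ge0$ and probability measures $\nu_i$, with Poincaré constants at most $c_P=1/s+h\le2n$, such that

$$\sum_{i\le N}w_i\nu_i\le\rho_s\le2\sum_{i\le N}w_i\nu_i .$$

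Let $\omega(t)=\min_i|t-\mathbb E_{\nu_i}k|$. Then

$$\mathbb E_{\rho_s}\omega(k)^2\le2\sum_iw_i\mathrm{Var}_{\nu_i}(k)\le2c_P\mathcal D(k).$$

Let $t_0$ be a median of $k$ under $\rho_s$, and put $\Omega(t)=\int_{t_0}^t\omega$. The set $\{\omega\le a\}$ has length at most $2Na$, so

$$|\Omega(t)|\ge\int_0^\infty\big(|t-t_0|-2Na\big)_+\,\mathrm da=\frac{(t-t_0)^2}{4N}.$$

Zero is a median of $\Omega(k)$, so $\mathbb E|\Omega(k)|\le\mathbb E|\Omega(k)-\mathbb E\Omega(k)|$. Applying (F2) to $\Omega\circ k\circ\Phi$ and then Cauchy–Schwarz gives

$$\mathrm{Var}_{\rho_s}(k)\le4N\,\mathbb E|\Omega(k)|\le8NK\,\mathbb E\big[\omega(k)\|\nabla k\|\big]\le8NK\sqrt{2c_P}\,\mathcal D(k).$$

Taking square roots proves the claim. ∎

## E Proof of Theorem 4.3

Here implicit constants may depend on $L$ and $\ell$. All $o(1)$ terms are uniform in the hidden signs and in $r,s,u,\theta$.

### E.1 Construction

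Let $T$ be the largest integer with $T^{11}e^T\le M$, so $T=(1+o(1))\log M$. Put $\Delta=T^{-5}$, $\eta=T^{-3}$ and $b=\log(1/\eta)$.

Every family has $T^6$ *ladder coordinates*, with precisions

$$a_i=T^{-3}e^{-i\Delta},\qquad1\le i\le T^6 .$$

Families (ii) and (iii) have $T^7$ further coordinates with $a_i=T^{-3}$. Let $A=\mathrm{diag}(a_i)$ and $y=A^{1/2}x$.

An instance is indexed by $\xi\in\{\pm2\sqrt{\ell\Delta}\}^d$. Set

$$V=\|\xi\|^2,\qquad\kappa=\frac V{2\sqrt d}.$$

Then $V=4\ell T$ in family (i), and $V=4\ell(T+T^2)$ otherwise. In all cases

$$\kappa^2=O(T^{-3}),\qquad\kappa\sqrt V=o(1),\qquad\eta V=o(1).\tag{9}$$

Let $B=V/2-b$ in families (i) and (ii), and $B=V/4$ in family (iii). Define

$$\psi(y)=\begin{cases}B(1+\|y\|^2/d)/2,&\|y\|^2\le d,\\ B\|y\|/\sqrt d,&\|y\|^2>d,\end{cases}\qquad H(y)=\langle\xi,y\rangle-\psi(y).$$

The function $\psi$ is convex and $\kappa$-Lipschitz, has a $(B/d)$-Lipschitz gradient, and satisfies $\psi(y)\ge B\|y\|/\sqrt d$.

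Let $g(t)=e^t+e^{-t}-2$ for $t>0$, and $g(t)=0$ otherwise. The target $p_*$ has potential

$$f_\xi(x)=\tfrac12\|y\|^2-\log\big(1+\eta g(H(y))\big).$$

Since $0\le e^t-g(t)\le2$,

$$(1-2\eta)(1+\eta e^H)\le1+\eta g(H)\le1+\eta e^H.\tag{10}$$

Set $\mu_0=\mathcal N(0,A^{-1})$ and $\mu_1=\eta e^H\mu_0$, and let $\bar p\propto\mu_0+\mu_1$. Both $\mu_0$ and $\mu_1$ are log-concave, so $p_*$ is a $2$-mixture. By (10), every tilt of $p_*$ has density at most $(1-2\eta)^{-1}$ times the corresponding tilt of $\bar p$.

### E.2 Regularity and Hardness

**Lemma E.1.** *The gradient of $f_\xi$ is $L_0$-Lipschitz, with $L_0=\Theta(1/T)$. Both $p_*$ and $\bar p$ have second moment at most $M$. The mass of $\mu_1$ is $(1+o(1))\eta e^{V/2-B}$, and $p_*(H>0)\ge1/2-o(1)$.*

*Proof.* The function $F=\log(1+\eta g)$ is $C^{1,1}$. Since $0\le g',g''\le g+2$, we have $0\le F'\le1$ and $|F''|\le1$ almost everywhere. The Hessian of $f_\xi$ in $y$ therefore has norm at most $1+(\sqrt V+\kappa)^2+B/d=O(T^2)$. Multiplying by $\|A\|\le T^{-3}$ proves the first claim.

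In the variable $y$,

$$\mu_1=\eta e^{V/2-B}\cdot e^{B-\psi}\,\mathcal N(\xi,I).$$

For $y=\xi+Z$, we have $|B-\psi(y)|\le\kappa\big(\sqrt V+\big|\|Z\|-\sqrt d\big|\big)$. By (9) and (F3), $e^{B-\psi}\to1$ in $L^2(\mathcal N(\xi,I))$. This gives the mass of $\mu_1$, which is at least $1-o(1)$.

Cauchy–Schwarz now gives $\mathbb E\|y\|^2=O(d)$ under $\bar p$, and hence under $p_*$. So $\mathbb E\|x\|^2=O(dT^3e^T)\le M$.

Finally, under $\mathcal N(\xi,I)$ we have $H=V-B+O_{\mathbb P}(\sqrt V)$, which is positive with probability $1-o(1)$. Together with (10), this proves the last claim. ∎

**Lemma E.2.** *An algorithm with error at most $1/4$ on a family needs $\Omega(e^{B^2/(2V)})$ expected queries on some instance.*

*Proof.* Suppose its expected cost is at most $Q$ on every instance, and stop it after $\lceil20Q\rceil$ queries. By Lemma E.1, it still outputs a point of $\{H>0\}$ with probability at least $1/2-1/4-1/20-o(1)\ge1/6$.

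Draw $\xi$ uniformly. We have $H(0)<0$, and for fixed $y\ne0$ Hoeffding's inequality gives

$$\mathbb P_\xi(H(y)>0)\le\mathbb P_\xi\big(\langle\xi,y\rangle>B\|y\|/\sqrt d\big)\le e^{-B^2/(2V)} .$$

On $\{H\le0\}$, the value and gradient of $f_\xi$ equal those of $\|y\|^2/2$. Run the stopped algorithm on this quadratic with the same random seed. Its queries and output are independent of $\xi$. If none lies in $\{H>0\}$, the run on $f_\xi$ is identical and its output is also outside $\{H>0\}$. A union bound gives $(20Q+2)e^{-B^2/(2V)}\ge1/6$. ∎

### E.3 Core Lemmas

For $r\ge0$, define

$$V_r=\sum_i\xi_i^2\frac r{r+a_i}\le V,\qquad D(r)^2=\frac{\mathrm dV_r}{\mathrm dr}=\sum_i\frac{\xi_i^2a_i}{(r+a_i)^2}\le\frac V{4r}.$$

Let $\alpha=\alpha_r(\theta)$ be the weight of the component $\mu_1$ in the $(r,\theta)$-tilt of $\bar p$.

**Lemma E.3 (Covariance).** *For all $r>0$ and $\theta$,*

$$\|\Sigma_r(\theta)\|\le\frac{1+o(1)}r+\alpha(1-\alpha)D(r)^2.\tag{11}$$

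*The ladder coordinates contribute at most $(4\ell+o(1))/r$ to $D(r)^2$.*

*Proof.* The tilt of $\bar p$ is $(1-\alpha)\nu_0+\alpha\nu_1$, where $\nu_j$ is the normalized tilt of $\mu_j$. By (F1), each $\nu_j$ has covariance at most $I/r$. Integration by parts shows that their means differ by

$$(A+rI)^{-1}A^{1/2}\big(\xi-\mathbb E_{\nu_1}\nabla\psi\big).$$

This vector has norm at most $D(r)+\kappa/(2\sqrt r)$. The density comparison after (10) gives

$$\|\Sigma_r(\theta)\|\le\frac1{1-2\eta}\Big[\frac1r+\alpha(1-\alpha)\Big(D(r)+\frac\kappa{2\sqrt r}\Big)^2\Big].$$

Now (11) follows from (9) and $D(r)^2\le V/(4r)$.

The ladder contributes $(4\ell/r)\,\Delta\sum_i\sigma(\log(a_i/r))$, where $\sigma(v)=e^v/(1+e^v)^2$. The function $\sigma$ is unimodal, with integral $1$ and maximum $1/4$. Its Riemann sum with spacing $\Delta$ is therefore at most $1+\Delta/4$. ∎

**Lemma E.4 (Overlap).** *In families (i) and (ii), let $s>0$, $u\ge0$ and $\theta=uX+\sqrt uZ$ with $X\sim\pi_s$. Then $\alpha=\alpha_{s+u}(\theta)$ satisfies*

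$$\mathbb E[\alpha(1-\alpha)]\le8e^{-V_{s+u}/8}.$$

*Proof.* At the cost of a factor $2$, we may draw $X$ from the cooled version of $\bar p$. Let

$$Z_j(\theta)=\int e^{\langle\theta,x\rangle-(s+u)\|x\|^2/2}\,\mathrm d\mu_j,\qquad w_j=\int e^{-s\|x\|^2/2}\,\mathrm d\mu_j .$$

Then $\alpha=Z_1/(Z_0+Z_1)$, and $\theta$ has density $(Z_0+Z_1)/(w_0+w_1)$ relative to $\mathcal N(0,uI)$. Write $\mathbb E_0$ for expectation when $X\sim\mathcal N(0,(A+sI)^{-1})$ instead, in which case $\theta$ has density $Z_0/w_0$. Since $Z_0Z_1/(Z_0+Z_1)\le\min\{Z_0,Z_1\}$,

$$\mathbb E[\alpha(1-\alpha)]\le\mathbb E_0\min\big\{1,\ \mathbb E_0[\eta e^H\mid\theta]\big\}.\tag{12}$$

Under $\mathbb E_0$, the $y_i$ are independent centered Gaussians with variances $a_i/(a_i+s)$. So $\|y\|^2/d$ has mean $1-V_s/V$ and variance at most $2/d$. Pointwise,

$$b+\psi(y)\ge\frac V4\big(1+\min\{\|y\|^2/d,1\}\big).$$

Since $V/\sqrt d=o(1)$, it follows that $b+\mathbb E_0\psi\ge V/2-V_s/4-1$.

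By (F3), the event $E=\{\psi<\mathbb E_0\psi-1\}$ has probability at most $e^{-1/(2\kappa^2)}$. Cauchy–Schwarz and (9) give

$$\mathbb E_0[\eta e^H1_E]\le e^{V-1/(4\kappa^2)}\le e^{-V}.$$

Outside $E$, we have $\eta e^H\le\exp(\langle\xi,y\rangle-V/2+V_s/4+2)$. Using $\min\{1,v+w\}\le\sqrt v+w$, the right side of (12) is at most

$$e^{-V/4+V_s/8+1}\,\mathbb E_0\sqrt{\mathbb E_0[e^{\langle\xi,y\rangle}\mid\theta]}+e^{-V}.$$

Given $\theta$, the variable $\langle\xi,y\rangle$ is Gaussian with variance $V-V_{s+u}$. Its conditional mean is a centered Gaussian with variance $V_{s+u}-V_s$. The expectation of the square root is therefore

$$\exp\Big(\frac{V-V_{s+u}}4+\frac{V_{s+u}-V_s}8\Big).$$

So (12) is at most $e^{1-V_{s+u}/8}+e^{-V}\le4e^{-V_{s+u}/8}$. Restoring the factor $2$ proves the claim. ∎

**Lemma E.5 (Stretch).** *In families (i) and (ii), for $s\ge s_*$ and $1\le q\le2$,*

$$\mathbb E S_s^q\le M^{q/2+o(1)}e^{(q-1)V/8}.$$

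*Proof.* Along the flow, write $\alpha(v)=\alpha_{s+v}(\sqrt v\,z_{\sqrt v})$ and

$$\mathcal I(u)=\frac12\int_0^u\alpha(v)(1-\alpha(v))D(s+v)^2\,\mathrm dv\le\frac{V_{s+u}}8 .$$

By (3) and (11), $S_s\le(1+2L/s_*)^{1/2+o(1)}e^{\mathcal I(2L)}$. Lemmas D.2 and E.4 give

$$\begin{aligned}\mathbb E e^{q\mathcal I(2L)}&=1+q\int_0^{2L}\mathbb E\big[\mathcal I'(u)e^{q\mathcal I(u)}\big]\,\mathrm du\\&\le1+4q\int_0^{2L}D(s+u)^2e^{(q-1)V_{s+u}/8}\,\mathrm du\le1+8Ve^{(q-1)V/8}.\end{aligned}$$

The claim follows because $1/s_*=4M$ and $V=M^{o(1)}$. ∎

### E.4 Completing the Proof

Lemma E.1 gives [A0] and [A2]. In families (i) and (ii), $B^2/(2V)\ge V/8-b/2$. In family (iii), $B^2/(2V)=V/32$. Lemma E.2 therefore gives all three query bounds, and Lemma E.5 gives the stated moment bounds.

It remains to check the Lipschitz conditions. For $r\ge\sqrt{L_0}$, (F1) gives $\|\Sigma_r\|\le1/(r-L_0)\le\beta(r)$ at every $\theta$. For $r<\sqrt{L_0}$, we have $\beta(r)=(1+L-o(1))/r$. Hence (11) and $D(r)^2\le V/(4r)$ show that, for all $r>0$,

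$$\|\Sigma_r(\theta)\|>\beta(r)\quad\Longrightarrow\quad\alpha(1-\alpha)\ge1/V.\tag{13}$$

**Family (i).** For $r<\sqrt{L_0}$, Lemma E.3 gives $\|\Sigma_r\|\le(1+\ell+o(1))/r\le\beta(r)$. Thus $\nabla^2\log p_t\preceq LI$ for all $t>0$. In the other direction, (F1) gives $\Sigma_r\succeq I/(r+L_0)$. By (1),

$$\nabla^2\log p_t\succeq-\frac{(1+r)L_0}{r+L_0}I\succeq-I .$$

All scores are therefore $L$-Lipschitz.

**Family (ii).** The additional coordinates contribute at most $4\ell T^5$ to $D(r)^2$. This is $o(1)/r$ for $r\le T^{-6}$, so the covariance bound holds everywhere in that range. For $r=s+u>T^{-6}$, counting the ladder coordinates with $a_i\le T^{-7}$ gives $V_r\ge(4\ell-o(1))T$. By (13), Lemma E.4 and Markov's inequality, the failure probability is at most

$$8Ve^{-V_r/8}\le M^{-\ell/2+o(1)} .$$

**Family (iii).** By Lemma E.1, the component $\mu_0$ has weight $O(e^{-V/4}/\eta)$ in $\bar p$. Cooling with $s\le s_*$ increases this weight by at most a factor $2$, because $\bar p$ has second moment at most $M$. Under the cooled version of $\bar p$, this weight equals $\mathbb E(1-\alpha)$. By (10), (13) and Markov's inequality, the failure probability is $O(Ve^{-V/4}/\eta)=\exp(-\Omega(\log^2M))$. ∎

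## F Auxiliary Lemmas

**(F1) Covariance and Poincaré bounds.** Let $\nu\propto e^{-U}$. If $U-c\|x\|^2/2$ is convex with $c>0$, then $\mathrm{Var}_\nu(k)\le c^{-1}\mathbb E_\nu\|\nabla k\|^2$, and so $\mathrm{Cov}(\nu)\preceq I/c$ (Brascamp and Lieb, 1976). Poincaré constants are subadditive under convolution. If $\nabla U$ is $c$-Lipschitz, then $\mathrm{Cov}(\nu)\succeq I/c$ by the Cramér–Rao inequality.

**(F2) Gaussian $L^1$ Poincaré inequality** (Pisier, 1986). For bounded, locally Lipschitz $g$,

$$\mathbb E|g(Z)-\mathbb Eg(Z)|\le\sqrt{\pi/2}\;\mathbb E\|\nabla g(Z)\| .$$

**(F3) Gaussian concentration.** If $g$ is $c$-Lipschitz, then $\mathbb P(g(Z)>\mathbb Eg(Z)+t)\le e^{-t^2/(2c^2)}$ for $t\ge0$. In particular, $\|Z\|-\sqrt d$ is sub-Gaussian with an absolute constant.

**(F4) Moments on rare events.** For any event $E$ and $0<\delta\le1/2$,

$$\mathbb E[(1+\|Z\|)^31_E]\le C\big(d+\log(1/\delta)\big)^{3/2}\big(\mathbb P(E)+\delta\big).$$

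To see this, split at $\|Z\|=\sqrt d+2\sqrt{\log(1/\delta)}$. By (F3), the outer region has probability at most $\delta^2$. By Cauchy–Schwarz, it contributes at most $Cd^{3/2}\delta$.
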